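# Strategyproof Bridge Location Between Two Parallel Metric Regions: Competing with the Best Bridge Takes Θ(log n) Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner builds bridges between regions that already contain facilities, and each of $n$ agents travels from her private location to the nearest facility. When the regions are two lines with one facility each, one strategyproofly located bridge approximates the best bridge within a constant factor. We study the problem when the regions are two parallel copies of an arbitrary metric space, with any number of facilities and a finite set of candidate bridges.

Our main result is that a mechanism that is strategyproof in expectation must build $\Omega(\log n)$ bridges in expectation, on some instance, in order to approximate the best single bridge. This holds for both the maximum cost and the social cost, and for every ratio that depends only on the numbers of agents and candidates.

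The bound is tight. Against the best $k$ bridges, we give a $(3+\varepsilon)$-approximation for the social cost with $O(k\varepsilon^{-1}\log n)$ bridges in expectation, and a $(2^{k+2}-3)$-approximation for the maximum cost with $O(k\log n)$ bridges in expectation. Both mechanisms are distributions over deterministic group-strategyproof mechanisms. They allow tolls, and they extend to networks whose shortest routes cross at most $h$ bridges, at the price of a factor $h$ in the number of bridges.

## 1 Introduction

In approximate mechanism design without money, a planner serves agents whose locations she cannot verify, and she gives up some efficiency to obtain truthful reports [Procaccia and Tennenholtz, 2013]. A recent branch of this field treats the facilities as fixed and asks how to improve the network that leads to them.

Qin et al. [2026a] introduced a natural problem of this kind. Two parallel lines each contain a facility. The planner builds one bridge, and every agent then uses the nearer facility. They obtained constant approximation ratios for the maximum cost and the social cost. They also asked for extensions to tolls, arbitrary metric spaces and networks.

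In their model only two bridges matter, namely those at the two facilities, and the two offer the same maximum saving. A road network can have many possible crossings, with savings of very different sizes. A good mechanism must give priority to an agent who stands to save a great deal, and other agents can then pose as that agent. The usual remedy in facility location is to build at a reported location. This is not available here, because bridges can be built only at certain sites.

We therefore ask whether truthful bridge location is possible at all in general regions. If the planner may build extra bridges, how many does she need?

### 1.1 Related Work

**Facility Location without Prelocated Facilities.** Lu et al. [2010] gave a randomized strategyproof $4$-approximation for two facilities in any metric space. Ma and Peng [2026] obtained $11/3$ in Ptolemaic spaces, and Aziz et al. [2026] obtained $8$ for three facilities on a line. Fotakis and Tzamos [2013] handled any number of facilities, provided that a selected agent can be forced to use her own facility. These mechanisms build at reported locations. Feldman et al. [2016] studied one facility at candidate sites. Kanellopoulos and Voudouris [2026] studied two heterogeneous facilities at candidate sites. Their lower bounds use the ability of general metrics to realize arbitrary preferences, as ours does.

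**Facility Location with Prelocated Facilities.** Chan and Wang [2023] added a shortcut to a line with one facility. Qin et al. [2026b] added a second facility to a line or a circle. Chan et al. [2026] reconnected a disrupted line, and Geng et al. [2026] located a bridge under optional preferences. The closest work is Qin et al. [2026a]. Their group-strategyproof mechanisms are optimal for the maximum cost, and have ratios $3$ (deterministic) and $2$ (randomized) for the social cost. All of these models are one-dimensional.

**Social Choice and Online Clustering.** Hylland [1980] extended the random dictatorship theorem of Gibbard [1977] to cardinal preferences; see also Dutta et al. [2007]. These theorems concern a single winner, so they do not apply when several bridges may be built. We borrow their use of nearly indifferent agents. We also use the one-parameter monotonicity argument of Myerson [1981].

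Our mechanisms are random serial dictatorships. Their analysis draws on random-order facility location [Meyerson, 2001], successive sampling [Mettu and Plaxton, 2004], and the counting of records in no-substitution clustering [Moshkovitz, 2021]. Those three works do not consider incentives.

### 1.2 Our Results

For two parallel regions and every fixed $k$, we determine up to a constant factor the expected number of bridges needed to compete with the best $k$ bridges. Table 1 lists the bounds, where $H_n=\sum_{t\le n}1/t$.

| Objective | Ratio achieved | Bridges built | Bridges needed for any finite ratio |
|---|---|---|---|
| Maximum cost | $2^{k+2}-3$ | $kH_n$ | $\lfloor\log_{16}n\rfloor/24$ |
| Social cost | $3+\varepsilon$ | $O(k\varepsilon^{-1}\log n)$ | $\lfloor\log_{16}n\rfloor/24$ |

*Table 1: Expected numbers of bridges for two parallel metric regions with finitely many candidate bridges. The benchmark is the best set of $k$ bridges.*

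The lower bound needs only strategyproofness in expectation, and the mechanism may use the entire metric. In particular, no fixed budget of bridges gives a bounded ratio, even against a single bridge. The upper bounds satisfy the stronger requirement of universal group-strategyproofness. We do not claim that their dependence on $k$ is optimal.

## 2 Model

A *network* consists of disjoint regions, each of which is a metric space. We write $d$ for the distance, with $d=\infty$ between different regions. There are finitely many facilities, at least one in each region. There is also a finite set $B$ of candidate bridges. Each bridge joins points of different regions and has a nonnegative length, which may include a fixed toll.

A *route* alternates between travel inside a region and bridge crossings. For $S\subseteq B$, let $c(x,S)$ be the length of a shortest route from $x$ to a facility that uses only bridges of $S$.

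Two regions are *parallel* if they are copies of one metric space and every candidate bridge joins a point to its copy. Their facilities may differ. In the model of Qin et al. [2026a] this space is the real line.

An *arc* is a bridge together with a direction of crossing. The *crossing number* $h$ is the least integer such that, whichever arcs are permitted, every point has a shortest permitted route to a facility with at most $h$ crossings. Suppose that there are $r$ regions and that bridges never shorten a trip between two points of the same region. Then a route need not revisit a region, so $h\le r-1$. In particular, two parallel regions have $h\le1$.

Agent $i\in\{1,\dots,n\}$ has a private location $x_i$ and cost $c(x_i,S)$. For a profile $\mathbf x$, the maximum cost and the social cost are
$$MC(\mathbf x,S)=\max_i c(x_i,S),\qquad SC(\mathbf x,S)=\sum_i c(x_i,S).$$

A *mechanism* maps a network and a reported profile to a random set $S\subseteq B$. We use three incentive properties.

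- A mechanism is *strategyproof* (SP) if no agent can reduce her expected cost by misreporting, whatever the others report.
- A deterministic mechanism is *group-strategyproof* (GSP) if no joint misreport strictly benefits every member of a coalition.
- A mechanism is *universally GSP* if it is a report-independent distribution over deterministic GSP mechanisms. This implies SP.

A mechanism is an *$\alpha$-approximation against $k$ bridges* if its expected objective value is always at most $\alpha\cdot OPT$, where $OPT$ is the best value attainable with at most $k$ bridges. Its *size*, on a class of networks, is the supremum of $\mathbb E|S|$ over those networks and all profiles of $n$ agents.

**Notations.** We write $[m]=\{1,\dots,m\}$. We fix an optimal set $S^*$ of at most $k$ bridges for the objective under discussion, and put $o_i=c(x_i,S^*)$.

## 3 Maximum Cost

We begin with a property of $S^*$ that holds for both objectives.

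**Proposition 1.** *The agents can be partitioned into a set $N_0$ and at most $k$ clusters such that $c(x_i,\emptyset)=o_i$ for $i\in N_0$, and $d(x_i,x_j)\le o_i+o_j$ for $i,j$ in the same cluster.*

*Proof.* Give each agent a shortest route under $S^*$ with the fewest crossings. Let $\nu(z)$ denote this number of crossings for a starting point $z$. If such a route crosses from $u$ to $v$, then $\nu(u)=\nu(v)+1$. Hence each bridge is crossed in only one direction.

Let $N_0$ consist of the agents who cross no bridge, and group the others by their first bridge. Two agents $i,j$ of one group enter that bridge at the same point, which is within distance $o_i$ of $x_i$ and $o_j$ of $x_j$. ∎

### 3.1 GSP Mechanism for Maximum Cost

Both of our mechanisms use the following *sequential procedure*. Order the agents uniformly at random, and index them by their position in this order. Start with $S_0=\emptyset$. Step $t$ uses a threshold $\theta_t\ge0$ that depends only on earlier reports, with $\theta_1\le\theta_2\le\cdots$.

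1. An arc from $u$ to $v$ is *available* if its bridge is in $S_{t-1}$ or if $c(u,S_{t-1})>\theta_t$.
2. Let $g_t(x)$ be the length of a shortest route from $x$ to a facility along available arcs. Let $c_t=c(x_t,S_{t-1})$.
3. If $g_t(x_t)<c_t$, take a route attaining $g_t(x_t)$ with at most $h$ crossings, and add its bridges to $S_{t-1}$ to form $S_t$. Otherwise let $S_t=S_{t-1}$.

The output is $S_n$. Each step is a shortest-path computation on the reported point, the facilities and the bridge endpoints.

**Lemma 1.** *For every fixed order, the following hold.*

*(a) The procedure is GSP.*

*(b) If a bridge is added at step $t$, then $\theta_t<2c_t$.*

*(c) If agents $s\le t$ belong to the same cluster, then $c(x_t,S_s)\le o_t+2o_s+\theta_s$.*

*Proof.* (a) Put $\theta_{n+1}=\infty$, so that $g_{n+1}=c(\cdot,S_n)$. We claim that $g_t\le g_{t+1}$.

The function $g_t$ vanishes at facilities. It decreases by at most the distance travelled inside a region or along an arc available at step $t$. Costs only fall and thresholds only rise. Hence an arc that first becomes available at step $t+1$ is the reverse of an arc $(u,v)$ on the route chosen at step $t$. That route is shortest, so $g_t(u)\ge g_t(v)$, and $g_t$ does not decrease along the reverse arc. Summing along any route available at step $t+1$ proves the claim.

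Now let $t$ be the earliest member of a coalition, with true location $x_t$. The coalition cannot affect $g_t$. Her final cost is at least $g_t(x_t)$ under all reports, and it is at most $g_t(x_t)$ if she is truthful. So she does not gain.

(b) Let $u$ be the point where the chosen route enters its first new bridge. Then $c(u,S_{t-1})>\theta_t$. Going back from $u$ to $x_t$ and then to a facility gives $c(u,S_{t-1})\le g_t(x_t)+c_t<2c_t$.

(c) Follow the optimal route of agent $s$ until it reaches an unavailable arc, if it ever does. From there, a facility can be reached within distance $\theta_s$ using $S_{s-1}$. Thus $c(x_s,S_s)\le g_s(x_s)\le o_s+\theta_s$. Now apply Proposition 1. ∎

The values $c_t$ depend on earlier decisions. Nevertheless, they obey the usual bound on records in a random sequence. The proof is in Appendix A.

**Lemma 2.** *For $q\le s<t$, the probability that $c_t$ strictly exceeds the $q$-th largest of $c_1,\dots,c_s$ is at most $q/(s+1)$.*

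**Mechanism 1.** *Run the sequential procedure with $\theta_t=0$ for $t\le k$. For $t>k$, let $\theta_t$ be twice the $k$-th largest of $c_1,\dots,c_{t-1}$.*

**Theorem 1.** *Mechanism 1 is a universally GSP $(2^{k+2}-3)$-approximation against $k$ bridges for the maximum cost. On networks with crossing number at most $h$, its size is at most $hkH_n$.*

*Proof.* The thresholds are nondecreasing, so Lemma 1(a) applies. By Lemmas 1(b) and 2, step $t$ adds bridges with probability at most $\min\{1,k/t\}$. This gives the size bound.

Let $\tau_1<\dots<\tau_p$, with $p\le k$, be the steps at which the first members of the clusters appear. All agents before $\tau_1$ lie in $N_0$, so $\theta_{\tau_1}\le2\,OPT$. Before $\tau_{i+1}$, all but $i\le k-1$ agents have $c_t\le3\,OPT+\theta_{\tau_i}$, by Lemma 1(c). Therefore
$$\theta_{\tau_{i+1}}\le6\,OPT+2\theta_{\tau_i},$$
and induction gives $\theta_{\tau_i}\le(2^{i+2}-6)\,OPT$. Agents of $N_0$ have final cost at most $OPT$. All others have final cost at most $3\,OPT+\theta_{\tau_p}$, again by Lemma 1(c). ∎

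For two parallel regions and $k=1$, this is a $5$-approximation with at most $H_n$ bridges in expectation.

### 3.2 Lower Bound for Maximum Cost

**Theorem 2.** *Let $\alpha$ be any finite function of $n$ and $|B|$. Suppose that an SP mechanism is an $\alpha$-approximation against one bridge for the maximum cost, on all networks with two parallel regions and bridges of length zero. Then its size is at least $\lfloor\log_{16}n\rfloor/24$.*

The proof places groups of growing size at shrinking distances from a facility. Each group benefits only from bridges of its own colors. The approximation guarantee forces the mechanism to serve a group when all the more distant groups join it.

We then let the distant groups leave, one at a time. Suppose that a small departing group substantially hurts those who remain. We show that many small teams could then each steer the outcome toward their own colors, so the mechanism must build for many of them. In either case, each distance scale costs a constant number of bridges on average.

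Let $L=\lfloor\log_{16}n\rfloor\ge1$, and let $K$ be the size of the mechanism. We use three large integers $Y,Z,\Lambda$. The symbol $o(1)$ denotes an error that can be made arbitrarily small, for fixed $n$, by taking first $Y$, then $Z$, and then $\Lambda$ large enough.

**The network.** The set of *colors* is $\{0,\dots,L-1\}\times[2^{(L+1)Z}]$. A *site* is a pair $v=(\ell,\chi)$ of a level $\ell\in[L]$ and a color $\chi$. Its *scale* is $\sigma(v)=\Lambda^{L+1-\ell}$. A *type* is a nonzero function $u$ from sites to $[0,1]$. Put $R_u=\max\{\sigma(v):u(v)>0\}$.

The first region is the shortest-path metric of a graph. Its vertices are a facility $F$, the sites, and a point $x_u$ for each type $u$. Its edges join:

- $F$ to each site $v$, with length $\sigma(v)$;
- $x_u$ to $F$, with length $R_u$;
- $x_u$ to each site $v$ with $u(v)>0$, with length $R_u-u(v)$.

The second region is a copy of the first, with a facility at every site. There is a candidate bridge of length zero at each site, and we identify bridges with sites. All agents will be in the first region. Note that $|B|$, and hence $\alpha$, does not depend on $\Lambda$.

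Write $u(S)=\max_{v\in S}u(v)$, with $u(\emptyset)=0$. For $\Lambda\ge3$, every edge has length at least $2$. Edges at $x_u$ have length at least $R_u-1$, and edges at a site $v$ have length at least $\sigma(v)-1$. Hence
$$c(x_u,S)=R_u-u(S),\qquad c(v,S)=\begin{cases}0,&v\in S,\\ \sigma(v),&v\notin S.\end{cases}$$

We say that an agent *reports $u$* if she reports $x_u$. Applying SP to one agent at a time gives the following rule.

> **Move rule.** If some agents change their reports to $u$, then $\mathbb E\,u(S)$ does not decrease.

Consequently, if one agent changes her report to a type $u'$ with $u\le u'\le u+\eta$, then $\mathbb E\,u(S)$ decreases by at most $\eta$.

Permutations of the colors are automorphisms of the network. We average the mechanism over them and over permutations of the agents. This preserves SP, the ratio and the size bound. So we may assume that the mechanism is symmetric under both.

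**Small perturbations.** We will give agents with a common type slight preferences for different colors. A mechanism might try to deter manipulation by slightly lowering their common utility. The next lemma shows that this loss is negligible for most sizes of the perturbation. Its proof is in Appendix A.

**Lemma 3.** *For every $m$ there is a function $\epsilon_m(Y)$, tending to $0$ as $Y\to\infty$, with the following property. Let $T:[0,\bar\eta]^m\to\mathbb R$ satisfy $T(\mathbf0)=0$, and let $\beta_1,\dots,\beta_m:[0,\bar\eta]^m\to[0,1]$. Suppose that*
$$T(z)-T(z')\le z_i\big(\beta_i(z)-\beta_i(z')\big)\tag{1}$$
*whenever $z$ and $z'$ differ only in coordinate $i$. Then the average of $T(\eta,\dots,\eta)/\eta$ over any $Y$ consecutive powers of two in $(0,\bar\eta]$ is at most $\epsilon_m(Y)$.*

**The types.** For $0\le s<L$ and a nonempty set $X$ of colors, let $w_{s,X}$ be the indicator of the sites $(\ell,\chi)$ with $\ell>s$ and $\chi\in X$. Define
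$$u_{s,X}(\ell,\chi)=(1-2^{s-\ell})\,w_{s,X}(\ell,\chi).$$
For every $S$ and all $s\le t<L$,
$$1-u_{t,X}(S)\le2^{t-s}\big(1-u_{s,X}(S)\big).\tag{2}$$

Distinct values of $u_{s,X}$ differ by at least $2^{-L}$, and all are at most $1-2^{-L}$. So for $X'\subseteq X$ and $0\le\eta\le2^{-L}$, the function $u_{s,X}+\eta w_{s,X'}$ is a type, and
$$(u_{s,X}+\eta w_{s,X'})(S)=u_{s,X}(S)+\eta\,b(S).\tag{3}$$
Here $b(S)=1$ if $u_{s,X}(S)$ is positive and is attained by a site of $S$ with color in $X'$. Otherwise $b(S)=0$.

We draw the following parameters independently, with $Z\ge8L$.

- For $0\le s<L$, the *palette* is $X_s=\{s\}\times[2^{z_s}]$, where $z_s$ is a uniform integer in $((s+1)Z,(s+2)Z]$.
- For $1\le e\le L$, the *bonus* is $\eta_e=2^{-L-2(L-e)Y-y_e}$, where $y_e$ is uniform in $[Y]$.

The palettes are disjoint and increase in size. For $t<e$ we have $\eta_t/\eta_e\le2^{-Y}$. We will also use the following fact, which holds because $z_s$ is uniform on $Z$ consecutive integers.

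> **Shrinking rule.** For $a\le L$, replacing $X_s$ by its first $|X_s|/16^a$ colors changes its distribution by at most $4L/Z$ in total variation.

**The profiles.** For $0\le s<e\le L$, let $A(s,e)$ be the set of agents $i$ with $16^s\le i<16^e$.

A *block* is a triple $(s,e,a)$ with $0\le a<e-s$. It occupies the interval $(s,e]$ and prescribes reports for $A(s,e)$ as follows. Put $D=16^a$.

1. Choose $D$ disjoint *teams* in $A(s,e)$, each of size $|A(s,e-a)|$, the first being $A(s,e-a)$. This is possible because $16^a(16^{e-a}-16^s)\le16^e-16^s$.
2. Split $X=X_s$ into equal consecutive parts $X^1,\dots,X^D$.
3. Members of team $j$ report $u_{s,X}+\eta_e w_{s,X^j}$. The other agents of $A(s,e)$ report $u_{s,X}$.

A *layout* $\omega$ consists of *cuts* $0=s_0<s_1<\dots\le L$ and one block between each two consecutive cuts. Agents who belong to no block report $F$.

For cuts $s<e$ of $\omega$ we define two quantities. Both are averaged over the mechanism, the palettes and the bonuses. In both, the agents outside $A(s,e)$ report as in $\omega$.

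- The *deficit* $\delta_\omega(s,e)$ is the expectation of $1-u_{s,X_s}(S)$ when all of $A(s,e)$ report $u_{s,X_s}$.
- The *count* $G_\omega(s,e,a)$ is the expected number of built bridges with colors in $X_s$ when $A(s,e)$ reports as the single block $(s,e,a)$.

Both depend only on the part of $\omega$ outside $(s,e]$. Since the palettes are disjoint,
$$\sum_{(s,e,a)\in\omega}G_\omega(s,e,a)\le K.\tag{4}$$

The next lemma is the main step. Part (b) bounds the harm done by a departing block.

**Lemma 4.** *Let $e\ge1$ be a cut of $\omega$.*

*(a) $\delta_\omega(0,e)\le2^{-e}+o(1)$.*

*(b) If $s<t$ are consecutive cuts and $t<e$, then*
$$\delta_\omega(t,e)\le2^{t-s}\Big(\delta_\omega(s,e)+16^{t-e}\,G_\omega(s,e,e-t)\Big)+o(1).$$

*(c) For every cut $s<e$, we have $1\le\delta_\omega(s,e)+G_\omega(s,e,0)$.*

*Proof.* (a) Place all of $A(0,e)$ at a site $v=(e,\chi)$ with $\chi\in X_0$. Every other agent is at $F$ or has a type supported on levels greater than $e$. Building $v$ therefore gives every agent cost at most $\sigma(v)/\Lambda$. If $v$ is not built, some agent has cost $\sigma(v)$. Hence
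$$\Pr[v\notin S]\le\alpha n/\Lambda=o(1).\tag{5}$$
Since $u_{0,X_0}(v)=1-2^{-e}$, the move rule proves (a).

(c) In the block $(s,e,0)$, all agents report the same type $u'$, and $u_{s,X_s}\le u'\le w_{s,X_s}$. By the move rule, $G_\omega(s,e,0)\ge\mathbb E\,u'(S)\ge1-\delta_\omega(s,e)$.

(b) Fix the palettes and bonuses for now. Only agents in $A=A(s,e)$ will change their reports. Write
$$X=X_s,\qquad u=u_{s,X},\qquad \eta=\eta_e,\qquad D=16^{e-t}.$$
Let $\Pi$ be the profile in which $A$ reports as the block $(s,e,e-t)$. It has $D$ teams and color classes $X^1,\dots,X^D$. Let $b_j$ be the indicator in (3) for $X'=X^j$.

Each team has the same size as $A(s,t)$. We say that team $j$ *leaves* if its members make the reports of the block of $\omega$ on $(s,t]$, with $X^j$ in place of the palette $X_s$. Each such report lies between $u_{s,X^j}$ and $u_{s,X^j}+\eta_t$. Define:

- $V$ as the value of $\mathbb E\,u(S)$ when all of $A$ report $u$;
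- $V_1$ as the value of $\mathbb E\,u_{s,X^j}(S)$ when all of $A$ report $u_{s,X^j}$;
- $W$ as the value of $\mathbb E\,u_{s,X\setminus X^j}(S)$ when team $j$ leaves and the rest of $A$ report $u_{s,X\setminus X^j}$.

By symmetry, $V_1$ and $W$ do not depend on $j$. Let $\Pi_j$ be obtained from $\Pi$ by letting team $j$ leave, and put $\xi_j=V-\mathbb E_{\Pi_j}u(S)$. The move rule gives $\xi_j\ge0$.

**Step 1: leaving costs almost no common utility.** Start with all of $A$ reporting $u_{s,X^j}$. Let team $j$ leave, one member at a time. Afterwards,
$$\mathbb E\,u(S)\ge\mathbb E\,u_{s,X^j}(S)\ge V_1-n\eta_t.$$
Next move the rest of $A$ to $u$. This does not decrease $\mathbb E\,u(S)$.

Finally, let each member $i$ of each team $j'\ne j$ report $u+z_iw_{s,X^{j'}}$, where $z_i\in[0,2^{-L}]$. Let $T_j(z)$ be the resulting decrease in $\mathbb E\,u(S)$. By (3), the SP constraints of these agents give (1), with $\beta_i=\mathbb E\,b_{j'}(S)$. At $z=(\eta,\dots,\eta)$ the profile is $\Pi_j$. Therefore
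$$\frac{\xi_j}{\eta}\le\frac{V-V_1}{\eta}+\frac{n\eta_t}{\eta}+\frac{T_j(\eta,\dots,\eta)}{\eta}.$$

We now average the three terms over the parameters.

- For fixed bonuses, the shrinking rule bounds the mean of $V-V_1$ by $4L/Z$. Moreover, $1/\eta$ is bounded in terms of $L$ and $Y$. So the first term has mean $o(1)$.
- The second term is at most $n2^{-Y}$.
- The function $T_j$ does not depend on $\eta_e$. So Lemma 3 bounds the mean of the third term by $\max_{m\le n}\epsilon_m(Y)$.

Thus $\xi_j/\eta$ has mean $o(1)$.

**Step 2: a team that hurts the others must be served.** Fix the parameters again. Starting from $\Pi_j$, move the agents of $A$ outside team $j$ to $u_{s,X\setminus X^j}$. The move rule gives $\mathbb E_{\Pi_j}u_{s,X\setminus X^j}(S)\le W$. Also $b_j(S)\ge u(S)-u_{s,X\setminus X^j}(S)$ for every $S$. Hence
$$\mathbb E_{\Pi_j}b_j(S)\ge V-\xi_j-W.$$

All members of team $j$ have the same type in $\Pi$. Moving them back from $\Pi_j$ to $\Pi$ and using (3) gives
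$$\mathbb E_\Pi u(S)+\eta\,\mathbb E_\Pi b_j(S)\ge V-\xi_j+\eta\,(V-\xi_j-W).$$
The move rule also gives $\mathbb E_\Pi u(S)\le V$. It follows that
$$\mathbb E_\Pi b_j(S)\ge V-W-2\xi_j/\eta.$$

The sum $\sum_jb_j(S)$ is at most the number of built bridges with colors in $X$. Sum over $j$, average over the parameters, and apply Step 1. Writing $\overline W$ for the mean of $W$, we obtain
$$1-\overline W\le\delta_\omega(s,e)+G_\omega(s,e,e-t)/D+o(1).\tag{6}$$

**Step 3: passing to level $t$.** Consider the profile that defines $W$ for $j=1$. Team $1$ is $A(s,t)$, and the rest of $A$ is $A(t,e)$. By (2), the expectation of $1-u_{t,X\setminus X^1}(S)$ at this profile is at most $2^{t-s}(1-W)$.

No report in this profile uses $X_t$, and $|X_t|\ge|X|$. So a color permutation maps $X\setminus X^1$ into $X_t$ while fixing $X^1$ and all colors used outside $A$. Apply it, and then move $A(t,e)$ to $u_{t,X_t}$. The expectation of $1-u_{t,X_t}(S)$ is now at most $2^{t-s}(1-W)$.

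The resulting profile is the one that defines $\delta_\omega(t,e)$, except that the block on $(s,t]$ has palette $X^1$ in place of $X_s$. By the shrinking rule,
$$\delta_\omega(t,e)\le2^{t-s}(1-\overline W)+4L/Z.$$
Together with (6), this proves (b). ∎

*Proof of Theorem 2.* Let $0=s_0<\dots<s_p=e$ be the cuts of $\omega$ up to a cut $e\ge1$. Chaining the three parts of Lemma 4 gives
$$1\le2^{s_{p-1}-e}+\sum_{i=1}^p2^{s_{p-1}-s_{i-1}}\,16^{s_i-e}\,G_\omega(s_{i-1},e,e-s_i)+o(1).$$
Since $s_{p-1}\le e-1$, this implies
$$1-o(1)\le\sum_{i=1}^p2^{e-s_{i-1}}\,16^{s_i-e}\,G_\omega(s_{i-1},e,e-s_i).\tag{7}$$

The counts in (7) belong to different layouts. To compare them with (4), we choose $\omega$ at random. Make each of $1,\dots,L$ a cut independently with probability $1/2$. For consecutive cuts $s<e$, choose the parameter $a$ of their block independently and uniformly from $\{0,\dots,e-s-1\}$. Then the block $(s,e,a)$ occurs with probability
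$$P(s,e,a)=\Pr[s\text{ is a cut}]\cdot\frac{2^{s-e}}{e-s}.$$

Let $\overline G(s,e,a)$ be the mean of $G_\omega(s,e,a)$, given that $s$ and $e$ are cuts. Given these two cuts, the parts of $\omega$ inside and outside $(s,e]$ are independent. So further conditioning on the inside does not change this mean. By (4),
$$\sum_{s,e,a}P(s,e,a)\,\overline G(s,e,a)\le K.\tag{8}$$

Call $e\in[L]$ *good* if it is a cut and all consecutive cuts $s<t\le e$ satisfy $t-s\le e-t+1$. For a cut $e$ to be good, it suffices that the $j$-th block counted backwards from $e$ has length at most $j$, for every $j$. Hence
$$\Pr[e\text{ is good}]\ge\frac12\prod_{j\ge1}(1-2^{-j})\ge\frac18.$$

Sum (7) over all good $e$ and take expectations. The count $G_\omega(s,e,a)$ appears only if three conditions hold: $e-s\le2a+1$, the points $s$ and $e-a$ are consecutive cuts, and $e$ is a cut. The last two have joint probability at most
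$$\Pr[s\text{ is a cut}]\cdot2^{s-e+a}=(e-s)\,2^a\,P(s,e,a).$$
Therefore
$$\frac L8-o(1)\le\sum_{s,e,a:\ e-s\le2a+1}(e-s)\,2^a\,2^{e-s}\,16^{-a}\,P(s,e,a)\,\overline G(s,e,a).$$
The coefficient of $P\,\overline G$ is at most $2(2a+1)2^{-a}\le3$. By (8), we get $L/8-o(1)\le3K$. The error can be made arbitrarily small, so $K\ge L/24$. ∎

The proof uses only the costs in the first region. The bound therefore also holds if the second region is a single facility at which all bridges end. Equivalently, it holds for opening new facilities at candidate sites in a general metric space with one prelocated facility.

## 4 Social Cost

### 4.1 GSP Mechanism for Social Cost

In Mechanism 1, the threshold can double each time a new cluster appears. For the social cost, we update it only when the number of processed agents has quadrupled. This makes the ratio independent of $k$.

**Mechanism 2.** *Given $0<\varepsilon\le1$, let $q=k+\lceil12k/\varepsilon\rceil$ and $t_j=4^jq$ for $j\ge0$. Run the sequential procedure with $\theta_t=0$ for $t\le t_0$. For $t_j<t\le t_{j+1}$, let $\theta_t=\Theta_j$, where $\Theta_j$ is twice the $q$-th largest of $c_1,\dots,c_{t_j}$.*

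**Theorem 3.** *Mechanism 2 is a universally GSP $(3+\varepsilon)$-approximation against $k$ bridges for the social cost. On networks with crossing number at most $h$, its size is at most $hq(1+3\lceil\log_4n\rceil)$.*

*Proof.* The thresholds are nondecreasing, so Lemma 1(a) applies. By Lemmas 1(b) and 2, each of the at most $3t_j$ steps in $(t_j,t_{j+1}]$ adds bridges with probability at most $q/(t_j+1)$. There are at most $\lceil\log_4n\rceil$ such intervals. Counting the first $q$ steps as well gives the size bound.

We next bound the thresholds. Put $O_j=\sum_{t\le t_j}o_t$ and $\Theta_{-1}=0$. Consider an agent $t\le t_j$ who is not the first member of a cluster. If she is in $N_0$, then $c_t\le o_t$. Otherwise Lemma 1(c) gives $c_t\le o_t+2o_s+\Theta_{j-1}$, where $s$ is the preceding member of her cluster.

Each agent is the preceding member of at most one other agent. Moreover, at least $q-k$ of the $q$ largest values belong to agents who are not first members. Averaging over these agents gives
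$$\Theta_j\le2\Theta_{j-1}+\frac{6\,O_j}{q-k},\qquad\text{and so}\qquad\Theta_j\le\frac6{q-k}\sum_{i=0}^j2^{j-i}O_i.\tag{9}$$

Fix a cluster $C$ with $m$ members, and let $\tau$ be the step of its first member. By Lemma 1(c), the final total cost of $C$ is at most
$$\sum_{i\in C}o_i+2m\,o_\tau+m\,\theta_\tau.$$
The first member is uniform in $C$. So the first two terms have total expectation $3\sum_{i\in C}o_i$.

If $m=n$, then $\theta_\tau=0$. Otherwise, condition on $\tau$. The earlier agents form a uniformly random sequence of distinct nonmembers. Hence $\mathbb E[O_i\mid\tau]\le t_i\,OPT/(n-m)$ whenever $t_i<\tau$. If $t_j<\tau$, then $\sum_{i\le j}2^{j-i}t_i\le2t_j\le2(\tau-1)$. Using (9) and $\mathbb E[\tau-1]=(n-m)/(m+1)$, we obtain
$$\mathbb E\,\theta_\tau\le\frac{12\,OPT}{(q-k)(n-m)}\,\mathbb E[\tau-1]=\frac{12\,OPT}{(q-k)(m+1)}.$$

Summing over $N_0$ and the at most $k$ clusters, the expected social cost is at most
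$$3\,OPT+\frac{12k}{q-k}\,OPT\le(3+\varepsilon)\,OPT.\qquad∎$$

### 4.2 Lower Bound for Social Cost

**Theorem 4.** *Let $\alpha$ be any finite function of $n$ and $|B|$. Suppose that an SP mechanism is an $\alpha$-approximation against one bridge for the social cost, on all networks with two parallel regions and bridges of length zero. Then its size is at least $\lfloor\log_{16}n\rfloor/24$.*

*Proof.* The proof of Theorem 2 uses the objective only in (5). At that profile, the optimal social cost is at most $n\sigma(v)/\Lambda$. Every set that omits $v$ has social cost at least $\sigma(v)$. So (5) still holds. ∎

An $\alpha$-approximation against $k\ge1$ bridges is also an $\alpha$-approximation against one bridge. Theorems 1–4 therefore give the following result.

**Corollary 1.** *Fix $k\ge1$ and either objective, and consider two parallel metric regions with finitely many candidate bridges. The least size of an SP mechanism with a bounded ratio against $k$ bridges is $\Theta(\log n)$. The same holds for universally GSP mechanisms.*

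## 5 Conclusions and Open Problems

Between two lines with one facility each, a single truthfully located bridge gives a constant approximation. Between two parallel copies of a general metric space, $\Theta(\log n)$ bridges in expectation are necessary and sufficient. With $o(\log n)$ bridges, no ratio independent of the distances is possible. With $O(\log n)$ bridges, the ratios against the best bridge are $5$ for the maximum cost and $3+\varepsilon$ for the social cost.

Several questions remain. Our upper bounds multiply $\log n$ by $k$ and $h$, and the lower bound does not show that either factor is needed. We do not know whether the exponential ratio for the maximum cost can be avoided, or whether deterministic mechanisms can manage with polylogarithmically many bridges. Finally, the lower bound uses general metrics and very many candidates. Fewer bridges may suffice for trees or planar road networks.

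## A Supplementary Material: Deferred Proofs

*Proof of Lemma 2.* We attach the labels $1,\dots,n$ to the steps. Before step $t$, match the unused labels to the unprocessed agents in increasing order of $c(\cdot,S_{t-1})$, breaking ties by identity. The *value* of a label is the current cost of its agent. Let $\pi_t$ be the label of the agent chosen at step $t$, and mark this label as used. Given the past, $\pi_t$ is uniform among the unused labels. So $\pi$ is a uniform permutation.

The value of an unused label never increases. Indeed, deleting an agent together with her label leaves the matching sorted, and adding bridges can only lower each order statistic of the remaining costs. Consequently, if $i<t$ and $\pi_i>\pi_t$, then $c_i\ge c_t$.

If $c_t$ strictly exceeds the $q$-th largest of $c_1,\dots,c_s$, then fewer than $q$ indices $i\le s$ have $\pi_i>\pi_t$. Thus $\pi_t$ is among the $q$ largest of the $s+1$ labels $\pi_1,\dots,\pi_s,\pi_t$. This event has probability $q/(s+1)$. ∎

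*Proof of Lemma 3.* Adding (1) to the same inequality with $z$ and $z'$ exchanged shows that $\beta_i$ is nondecreasing in $z_i$. Then (1), applied with $z_i<z_i'$, shows that $T$ is nondecreasing in each coordinate. Taking $z_i'=0$ shows that raising coordinate $i$ from $0$ to $z_i$ adds at most $z_i$ to $T$. Hence $\phi(\eta)=T(\eta,\dots,\eta)/\eta$ lies in $[0,m]$.

Let $\epsilon_m(Y)$ be the supremum of the averages in the statement, over all admissible data. We prove by induction on $m$ that it tends to $0$, starting from $\epsilon_0=0$.

Fix an integer $M\ge1$ and one of the $Y$ given powers of two, say $y$. For $i\ge1$, put $y_i=2^{-i}y$ and
$$\rho_i=\frac{T(y_i,y,\dots,y)-T(0,y,\dots,y)}{y_i}\in[0,1].$$
Applying (1) to the first coordinates $y_i$ and $y_{i+1}$ gives
$$\rho_i-\tfrac12\rho_{i+1}\le\beta_1(y_i,y,\dots,y)-\beta_1(y_{i+1},y,\dots,y).$$
Sum over $i\le M$. The right side telescopes to at most $1$, and therefore $\sum_{i\le M}\rho_i\le3$.

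Since $T$ is nondecreasing,
$$\phi(2^{-i}y)\le\frac{T(y_i,y,\dots,y)}{y_i}=\rho_i+2^i\,\frac{T(0,y,\dots,y)}y.$$
Average this inequality over $i\in[M]$ and over the $Y$ values of $y$. The average of the left side differs from the average of $\phi(y)$ by at most $mM/Y$. The function $T(0,\cdot)$ satisfies the hypotheses in dimension $m-1$. Hence
$$\epsilon_m(Y)\le\frac{mM}Y+\frac3M+2^M\epsilon_{m-1}(Y).$$
Let $Y\to\infty$ and then $M\to\infty$. ∎
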